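# Posted Multicast Prices versus the Optimal Mechanism: A Tight Bound for Independent Utilities and Submodular Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A provider sells a service to users whose utilities are drawn independently from known distributions with finite means. He posts one price per user, all at once, and must serve everyone who accepts. We ask how much expected profit the best such prices lose against the optimal Bayesian mechanism. If the cost of service is given by a multicast tree, or by any monotone submodular function, we show that the loss is at most the optimal mechanism's own expected cost. This is tight on a tree with two users. For Steiner trees in undirected networks and for metric facility location, the loss is at most a constant times that cost. For these two problems and finitely supported utilities, a randomized polynomial time algorithm attains such a bound in expectation, up to an exponentially small additive error. For arbitrary monotone subadditive costs on $n$ users, the worst-case factor lies between $\Omega(\log n/\log\log n)$ and $O(\log^2 n)$.

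## 1 Introduction

We study the pricing model of Mehta, Shenker and Vazirani [MSV06]. A provider can serve any set $S$ of users at a cost $C(S)$. In their paper, $C(S)$ is the cost of the part of a fixed multicast tree that joins $S$ to the root. The users have independent private utilities with known distributions. The provider names a price for each user and serves exactly those who accept. His objective is expected profit, that is, revenue minus cost.

The model was proposed as an alternative to the auctions of Fiat, Goldberg, Hartline and Karlin [FGHK02]. Those auctions need no distributions. They obtain a constant factor guarantee when each node holds several users, none of them dominant, and the optimal profit exceeds the cost by a constant factor. The paper [MSV06] concentrates on computing the best prices. It leaves open how good those prices are, and it names spanning trees, facility location and general DAGs as settings that its analysis does not reach.

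With known distributions, the natural benchmark is Myerson's optimal mechanism [Mye81]. Posted prices approximate it under matroid and related feasibility constraints [CHMS10, Yan11], and pricing has also been studied with increasing marginal costs [BGMS11, Sek17]. In those settings users compete for supply, whereas in multicasting each user makes the others cheaper to serve. The case of one shared link is an excludable public good. There the optimal mechanism is known [Cor96], and fixed fees are asymptotically optimal in large populations [Nor04]. For general costs, the closest Bayesian result we know is that of Fu, Lucier, Sivan and Syrgkanis [FLSS13]. They obtain logarithmic guarantees for a different objective, social cost subject to cost recovery, with mechanisms that collect bids. We know of no earlier constant factor comparison of posted prices with the optimal profit on multicast trees, for arbitrary independent utilities.

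The difficulty is that the optimal mechanism coordinates its sales. The usual approach offers each user a price that he accepts with the probability that the optimal mechanism serves him. This preserves revenue, but it can multiply the cost by $\Omega(n)$. The optimal mechanism may open a link only with probability $1/n$ and then serve many users through it, while independent acceptances open the link with constant probability.

**Results:** Let REV, COST and $\mathrm{OPT}=\mathrm{REV}-\mathrm{COST}$ be the expected revenue, cost and profit of the optimal mechanism. Let POST be the expected profit of the best posted prices. Utilities are independent with finite means, costs are monotone, and no regularity is assumed.

1. For every submodular cost, including every multicast tree,
$$\mathrm{POST}\ \ge\ \mathrm{OPT}-\mathrm{COST}\ =\ \mathrm{REV}-2\,\mathrm{COST}.$$
So if the optimal profit is $\mu\ge1$ times the cost, posted prices earn a fraction $1-1/\mu$ of it. This is tight for every $\mu\ge 1$ (Theorem 6).
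2. For every subadditive cost with $\beta$-budget-balanced cross-monotonic cost shares, $\mathrm{POST}\ge\mathrm{REV}-16\beta\,\mathrm{COST}$ (Theorem 10). This covers undirected Steiner trees ($\beta=2$) and metric facility location ($\beta=3$). For these two problems and finite supports, there is a randomized polynomial time version with a larger constant and a small additive error (Theorem 11).
3. For every subadditive cost, including multicasting on DAGs, $\mathrm{POST}\ge\mathrm{REV}-O(\log^2n)\,\mathrm{COST}$, and a factor $\Omega(\log n/\log\log n)$ can be necessary. If the provider may cancel accepted offers, he can earn $(1-\epsilon)\mathrm{REV}-O(\log^2\frac1\epsilon)\,\mathrm{COST}$ for any $0<\epsilon\le\frac12$, whatever the value of $n$ (Theorems 13 and 14). These are existence results.

Section 2 defines the problem. Section 3 treats submodular costs by a fixed point argument. Section 4 treats the other costs by showing that the optimal mechanism's decisions can be forecast from half of the market.

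## 2 The Pricing Problem and Its Benchmark

We begin with two users behind one link of cost 1. Fix $0<q<1$. Each user has utility $w=1-q/2$ with probability $q$, and utility 0 otherwise. Selling to only one of them loses money. Offering the price $w$ to both earns $2qw-(2q-q^2)=0$. Hence $\mathrm{POST}=0$.

The provider could instead sell at price $w$ only when both users are willing. This has expected cost $q^2$ and expected profit $(1-q)q^2$. So posted prices guarantee no fixed fraction of the optimal profit, and in this example they lose almost exactly the cost of the better mechanism.

In general, let $N=\{1,\dots,n\}$ be the users. Their utilities $u_i\ge0$ are independent and have finite means. We write $x(S)=\sum_{i\in S}x_i$ and $C(i\mid S)=C(S\cup\{i\})-C(S)$.

**Definition 1** *A* cost function *is a nondecreasing map $C:2^N\to\mathbf R_+$ with $C(\emptyset)=0$. It is* subadditive *if $C(S\cup T)\le C(S)+C(T)$ for all $S,T$. It is* submodular *if $C(i\mid S)\ge C(i\mid T)$ whenever $S\subseteq T$ and $i\notin T$.*

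**Definition 2** *For $\mathbf p\in[0,\infty]^n$, let $A_{\mathbf p}=\{i:u_i\ge p_i\}$. Then $\mathrm{POST}=\sup_{\mathbf p}E[\mathbf p(A_{\mathbf p})-C(A_{\mathbf p})]$.*

We use the following standard form of Myerson's theory [Mye81, BR89]. See [MS10] for distributions without densities.

**Lemma 1** *Each user has an* ironed virtual utility *$\varphi_i$, an integrable nondecreasing function of $u_i$, with these properties.*

*(a) A Bayesian incentive compatible, interim individually rational mechanism that serves a random set $S$ has expected revenue at most $E[\varphi(S)]$. If $S$ maximizes $\varphi(S)-C(S)$ and depends only on $\varphi$, then a truthful mechanism serves $S$ and attains this bound.*

*(b) For each Borel set $\Theta$ there is a random price, independent of the utilities, that user $i$ accepts with probability $P[\varphi_i\in\Theta]$ and that yields expected payment at least $E[\varphi_i\mathbf 1(\varphi_i\in\Theta)]$.*

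For finite supports, these objects are computed in polynomial time from the concave hull of the revenue curve.

Put $X_i=\max(\varphi_i,0)$. For $x\in\mathbf R_+^n$, let $S^*(x)$ maximize $x(S)-C(S)$. Break ties by least cost, then by least size, then by a fixed order. This set contains no user with $x_i=0$, so $S^*(X)$ also maximizes $\varphi(S)-C(S)$. By Lemma 1(a), serving it is optimal among all the mechanisms described there.

**Definition 3** $\mathrm{REV}=E[X(S^*(X))]$, $\ \mathrm{COST}=E[C(S^*(X))]$, *and* $\mathrm{OPT}=\mathrm{REV}-\mathrm{COST}$.

When $u_i$ takes only the values 0 and $w$, we have $X_i=u_i$. In particular, the second mechanism in the opening example is optimal.

**Definition 4** *An* acceptance rule *is a tuple $\Theta=(\Theta_1,\dots,\Theta_n)$ of Borel sets. Its* accepted set *is $A=\{i:X_i\in\Theta_i\}$.*

**Lemma 2** *Every acceptance rule satisfies $\mathrm{POST}\ge E[X(A)-C(A)]$.*

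**Proof:** Deleting 0 from each $\Theta_i$ keeps $X(A)$ the same and does not raise $C(A)$. Having done so, use the random prices of Lemma 1(b), independently for different users. The set of buyers has the same law as $A$, and the expected revenue is at least $E[X(A)]$. Some realization of the prices does at least as well as the average. $\square$

## 3 A Fixed Point Argument for Submodular Costs

In this section $C$ is submodular. Until Theorem 6, we assume that each $X_i$ takes finitely many values.

### 3.1 A Fixed Point Map

The map in [MSV06] acts on prices. Ours acts on priorities, which determine how the cost is shared.

A *type* is a pair $(i,v)$ with $P[X_i=v]>0$. Let $t$ be the number of types and put $M=t+1$. Give each type a priority $a_{i,v}\in[0,M]$. User $i$ receives the *score*
$$\sigma_i=a_{i,X_i}+\eta_i,$$
where the $\eta_i$ are uniform on $[0,1]$, independent of each other and of $X$. Ties have probability zero. Define the *share* and the *expected share* of user $i$ by
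$$y_i=C\big(i\mid\{j:\sigma_j>\sigma_i\}\big),\qquad z_i(v)=E[y_i\mid X_i=v].$$
By submodularity, every $B\subseteq N$ satisfies
$$y(B)\le\sum_{i\in B}C\big(i\mid\{j\in B:\sigma_j>\sigma_i\}\big)=C(B).\tag{1}$$
Equality holds if the users in $B$ outscore all the others.

**ADJUST**$(a)$:
Compute all the expected shares $z_i(v)$ under $a$.
Replace each $a_{i,v}$ by the point of $[0,M]$ nearest to $a_{i,v}+v-z_i(v)$.

Given $X$, the law of the scores is continuous in $a$ in total variation. Hence **ADJUST** is continuous, and it has a fixed point by Brouwer's theorem. Every fixed point yields globally optimal prices, as we now show.

**Lemma 3** *At any fixed point of* **ADJUST**, *there is an acceptance rule with*
$$E[X(A)-C(A)]=\sum_iE\big[(X_i-z_i(X_i))^+\big]=\mathrm{POST}.$$

**Proof:** At a fixed point, $a_{i,v}>0$ implies $z_i(v)\le v$, and $a_{i,v}<M$ implies $z_i(v)\ge v$.

The $t$ priorities cut $[0,M]$ into at most $t+1$ intervals. So some open interval $(\ell,\ell+1)\subseteq[0,M]$ contains no priority. Accept the types with priority at least $\ell+1$. Accepted types have $z_i(v)\le v$, and all other types have $z_i(v)\ge v$.

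The users in $A$ outscore the others almost surely, so $C(A)=y(A)$. Therefore
$$E[X(A)-C(A)]=\sum_iE\big[(X_i-z_i(X_i))\mathbf 1(i\in A)\big]=\sum_iE\big[(X_i-z_i(X_i))^+\big].$$

By Lemma 2, this is at most POST. Conversely, $E[y_i\mid u_i]=z_i(X_i)$. So by Lemma 1(a) and (1), any price vector earns at most
$$E[X(A_{\mathbf p})-y(A_{\mathbf p})]=\sum_iE\big[(X_i-z_i(X_i))\mathbf 1(u_i\ge p_i)\big]\le\sum_iE\big[(X_i-z_i(X_i))^+\big].\qquad\square$$

This duality is a relative of Border's theorem [Bor91, AFH+12]. Realizing shares by independent scores follows the idea of Monderer, Samet and Shapley [MSS92] that core points of a convex game are weighted Shapley values. The next subsection depends on that independence.

### 3.2 Comparison with the Optimal Mechanism

We allow the benchmark to pay a multiple $\alpha>0$ of the cost. Let
$$H_\alpha(x)=\max_S\,\big(x(S)-\alpha C(S)\big),$$
and let $S_\alpha(x)$ be an inclusion-minimal maximizer. The following monotonicity is standard [Top78].

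**Lemma 4** *If $x\le x'$, then $S_\alpha(x)\subseteq S_\alpha(x')$.*

**Proof:** Write $S,S'$ for the two sets and $g,g'$ for the two objectives. We use in turn submodularity, $x\le x'$, and the optimality of $S'$:
$$g(S)-g(S\cap S')\le g(S\cup S')-g(S')\le g'(S\cup S')-g'(S')\le0.$$
Thus $S\cap S'$ also maximizes $g$, and minimality gives $S\subseteq S'$. $\square$

Taking $x=x'$ shows that the minimal maximizer is unique. In particular, $S_1=S^*$.

**Lemma 5** *For any priorities and any $\alpha>0$,*
$$E[H_\alpha(X)]\le\sum_iE\big[(X_i-z_i(X_i))^+\big]+E[C(S_\alpha(X))].$$

**Proof:** The shares were defined by adding users in decreasing order of score. We now reveal the users in *increasing* order. Let $X^{\le i}$ be $X$ with the coordinates of all users scoring above $\sigma_i$ set to zero. Let $X^{<i}$ have coordinate $i$ set to zero as well. Define
$$B=\{i:\ i\in S_\alpha(X^{\le i})\}.$$
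By Lemma 4, $B\subseteq S_\alpha(X)$.

Evaluating the set $S_\alpha(X^{\le i})$ at the vector $X^{<i}$ gives
$$H_\alpha(X^{\le i})-H_\alpha(X^{<i})\le X_i\mathbf 1(i\in B).$$
These differences telescope, and $H_\alpha(0)=0$. Hence
$$H_\alpha(X)\le X(B)\le\sum_i(X_i-z_i(X_i))^++\sum_{i\in B}z_i(X_i).\tag{2}$$

We claim that membership in $B$ is positively correlated with the share:
$$E[y_i\mathbf 1(i\in B)\mid X_i=v]\ \ge\ z_i(v)\,P[i\in B\mid X_i=v].\tag{3}$$
We use Harris's inequality [Har60], which says that bounded nondecreasing functions $f,g$ of independent real random variables satisfy $E[fg]\ge E[f]E[g]$.

Condition on $X_i=v$ and $\sigma_i=s$. For $j\ne i$, put
$$Y_j^s=\begin{cases}X_j&\text{if }\sigma_j<s,\\-1&\text{otherwise.}\end{cases}$$
These variables are independent.

- The indicator $\mathbf 1(i\in B)$ is a nondecreasing function $f$ of $Y^s$. This follows from Lemma 4, since $X^{\le i}_j=\max(Y_j^s,0)$.
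- The share $y_i=C(i\mid\{j:Y_j^s=-1\})$ is a nondecreasing function $g$ of $Y^s$, by submodularity.

Thus $E[f(Y^s)g(Y^s)]\ge E[f(Y^s)]\,E[g(Y^s)]$.

The functions $f$ and $g$ do not depend on $s$, and $Y^s$ is pointwise nondecreasing in $s$. So both factors on the right are nondecreasing in $s$. Averaging over $\sigma_i$ and applying Harris's inequality to this single variable proves (3).

Finally, (3) and (1) give
$$E\Big[\sum_{i\in B}z_i(X_i)\Big]\le E[y(B)]\le E[C(B)]\le E[C(S_\alpha(X))].$$
Substituting this into the expectation of (2) completes the proof. $\square$

We now return to arbitrary distributions. Write $\mathrm{OPT}(\alpha)=E[H_\alpha(X)]$ for the optimal profit under the cost $\alpha C$.

**Theorem 6** *For every monotone submodular cost and independent utilities with finite means,*
$$\mathrm{POST}\ge\mathrm{OPT}-\mathrm{COST}.$$
*More generally, $\mathrm{POST}\ge\mathrm{OPT}(\alpha)-E[C(S_\alpha(X))]$ for all $\alpha>0$. For each $\mu\ge1$, the infimum of $\mathrm{POST}/\mathrm{OPT}$ over multicast tree instances with $\mathrm{OPT}=\mu\,\mathrm{COST}>0$ is exactly $1-1/\mu$.*

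**Proof:** Let $X_i^k=\min(k,2^{-k}\lfloor2^kX_i\rfloor)$. Lemma 5 and the first equality of Lemma 3 use only that the coordinates are independent, nonnegative and finitely valued. So they apply to $X^k$. The resulting acceptance rule is also an acceptance rule for $X$. Since $X^k\le X$, Lemmas 2 and 4 give
$$\mathrm{POST}\ge E[X^k(A)-C(A)]\ge E[H_\alpha(X^k)]-E[C(S_\alpha(X))].$$
Let $k\to\infty$ and use monotone convergence.

For tightness, the example of Section 2 has $\mathrm{OPT}-\mathrm{POST}=(1-q)\,\mathrm{COST}$. Attach to the root, by a free edge, a user with the fixed utility $(\mu-1+q)q^2$. This adds the same amount to OPT and POST and leaves COST unchanged. Now $\mathrm{OPT}=\mu\,\mathrm{COST}$ and $\mathrm{POST}/\mathrm{OPT}=1-(1-q)/\mu$. Let $q\to0$. $\square$

The theorem also gives a guarantee that needs no assumption on $\mu$. Here $\mathrm{OPT}(0)=E[X(N)]$ is the optimal profit when service is free.

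**Corollary 7** *Under the assumptions of Theorem 6, $e^\alpha(\mathrm{OPT}(\alpha)-\mathrm{POST})$ is nonincreasing for $\alpha\ge0$. In particular,*
$$\mathrm{OPT}(0)-\mathrm{POST}\le\frac e{e-1}\big(\mathrm{OPT}(0)-\mathrm{OPT}\big).$$

**Proof:** The function $\Delta(\alpha)=\mathrm{OPT}(\alpha)-\mathrm{POST}$ is convex and Lipschitz, with subgradient $-E[C(S_\alpha(X))]$ at $\alpha$. Theorem 6 therefore says that $\Delta+\Delta'\le0$ almost everywhere. This proves the first claim. The second is a rearrangement of $\Delta(1)\le\Delta(0)/e$. $\square$

On a tree with finitely supported utilities, the best acceptance rule is computable in polynomial time by known methods. An edge is used with probability $1-\prod_iP[i\notin A]$, where the product is over the users below it, so $E[C(A)]$ is easy to evaluate. It is also a submodular function of the set of accepted types (compare [AFH+12]). Submodular function minimization [GLS81] therefore applies.

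## 4 Analysis for Other Cost Functions

In this section $C$ is subadditive. Lemma 4 is no longer available, and we rely instead on one consequence of optimality:
$$x(U)\le C(S^*(x)\cup U)-C(S^*(x))\le C(U)\qquad\text{if }U\cap S^*(x)=\emptyset.\tag{4}$$

### 4.1 Forecasting the Optimal Mechanism

A *service rule* is a measurable map $S$ from $\mathbf R_+^n$ to subsets of $N$. For $I\subseteq N$, let $X^I$ agree with $X$ on $I$ and have freshly drawn coordinates elsewhere.

**Definition 5** *A service rule $S$ is $\Lambda$-*stable *if, for every $I\subseteq N$,*
$$E\big[X\big((I\cap S(X^I))\setminus S(X)\big)\big]\le\Lambda.$$

The rule $S^*$ is COST-stable. Indeed, by (4) and monotonicity, the quantity inside the expectation is at most $C(S^*(X^I))$.

**Definition 6** *A $\delta$-*cover *of an acceptance rule $\Theta$ is a service rule $Z$, possibly using independent coins, such that $P[i\notin Z(X)\mid X_i=v]\le\delta$ for all $i$ and all $v\in\Theta_i$.*

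Given a service rule $S$ and a set $D\subseteq N\setminus\{i\}$, define the *forecast*
$$b_i(v,x_D)=P[i\in S(X)\mid X_i=v,\ X_D=x_D].$$
The next procedure borrows the random split of [GHW01]. It applies the split to a simulated market and asks the real users nothing.

**FORECAST**$(S,\delta)$:
Split $N$ uniformly at random into two sides $I$ and $J$.
Draw an independent copy $W$ of $X$.
For each $i$, let $D_i$ be the side not containing $i$, and put $\Theta_i=\{v>0:b_i(v,W_{D_i})\ge1-\delta\}$.
Put $Z(x)=S(W_I,x_J)\cup S(x_I,W_J)$.

We call $(I,J,W)$ the *seed*.

**Lemma 8** *For every seed, $Z$ is a $\delta$-cover of $\Theta$. If $S$ is $\Lambda$-stable then, averaging over the seed as well,*
$$E[X(A)]\ge E[X(S(X))]-\frac{2\Lambda}\delta,\qquad E[C(Z(X))]\le2E[C(S(X))].$$

**Proof:** Let $i\in J$. Given the seed and $X_i=v$, the set $S(W_I,X_J)$ contains $i$ with probability $b_i(v,W_I)$. The case $i\in I$ is symmetric. So $Z$ is a $\delta$-cover. Each of the two sets forming $Z(X)$ has the law of $S(X)$, and subadditivity gives the cost bound.

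Let $f_i=b_i(X_i,W_{D_i})$. The pair $(X_i,f_i)$ has the law of $(X_i,b_i(X_i,X_D))$, where $D$ is a uniform subset of $N\setminus\{i\}$. Hence
$$\sum_iE[X_if_i]=E[X(S(X))].$$

Given $D$ and the coordinates of $X$ in $D\cup\{i\}$, the sets $S(X)$ and $S(X^{D\cup\{i\}})$ are independent. Each contains $i$ with probability $b_i(X_i,X_D)$. Moreover, $D\cup\{i\}$ is distributed as a uniform set $L\subseteq N$ conditioned on $i\in L$, an event of probability $1/2$. Therefore
$$\sum_iE[X_if_i(1-f_i)]=2E\big[X\big((L\cap S(X^L))\setminus S(X)\big)\big]\le2\Lambda.$$

Every $f\in[0,1]$ satisfies $\mathbf 1(f\ge1-\delta)\ge f-f(1-f)/\delta$. Apply this to $f_i$, multiply by $X_i$, sum over $i$ and take expectations. $\square$

It remains to pay for the users who accept but are missed by the cover.

### 4.2 Steiner Trees and Facility Location

**Definition 7** *A cost has $\beta$-*budget-balanced cross-monotonic shares *if there are numbers $\xi(i,S)\ge0$, for $i\in S$, such that $\xi(i,S)\ge\xi(i,T)$ whenever $S\subseteq T$, and*
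$$C(S)/\beta\le\sum_{i\in S}\xi(i,S)\le C(S).$$

Suppose $C(S)$ is the cost of the cheapest tree joining $S$ to the root in an undirected network. As in [MSV06], the tree may pass through users who are not served. Then such shares exist with $\beta=2$ [JV01]. For metric uncapacitated facility location they exist with $\beta=3$ [PT03].

The next proof charges costs against an independent sample, in the spirit of [GPRS04].

**Lemma 9** *Suppose $C$ has such shares, and $Z$ is a $\frac1{4\beta}$-cover of a fixed acceptance rule. Then $E[C(A)]\le4\beta\,E[C(Z(X))]$.*

**Proof:** Write $Z$ for $Z(X)$, and let $A'$ be an independent copy of $A$. Put $\pi_i=E[\xi(i,A\cup\{i\})]$. Users enter $A$ independently, so
$$\sum_i\pi_iP[i\in A]=E\Big[\sum_{i\in A}\xi(i,A)\Big]\le E[C(A)].$$

For $i\in A$, let $h_i=E[\xi(i,A\cup A')\mid A]$. Cross-monotonicity gives $h_i\le\pi_i$. For $i\in A\cap Z$, it also gives $h_i\le\xi(i,A\cap Z)$. Hence $h(A)\le C(Z)+\pi(A\setminus Z)$, and
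$$E[h(A)]\le E[C(Z)]+\frac1{4\beta}E[C(A)].$$

On the other hand, by the symmetry of $A$ and $A'$,
$$E[h(A)]\ge\frac12E\Big[\sum_{i\in A\cup A'}\xi(i,A\cup A')\Big]\ge\frac1{2\beta}E[C(A)].$$
The two bounds together prove the lemma. $\square$

**Theorem 10** *Let $C$ be a monotone subadditive cost with $\beta$-budget-balanced cross-monotonic shares. For independent utilities with finite means,*
$$\mathrm{POST}\ge\mathrm{REV}-16\beta\,\mathrm{COST}.$$

**Proof:** Run **FORECAST**$(S^*,\frac1{4\beta})$. Lemma 8 gives $E[X(A)]\ge\mathrm{REV}-8\beta\,\mathrm{COST}$. Applying Lemma 9 for each seed and averaging gives $E[C(A)]\le8\beta\,\mathrm{COST}$. Lemma 2 holds for each seed, and therefore also for the average. $\square$

Computing $S^*$ is NP-hard for these problems. On general networks, even with known utilities, the optimal profit is NP-hard to approximate within any constant factor [FPS01]. A bound of the form in Theorem 10 can nevertheless be attained efficiently. The proof is in Appendix A.

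**Theorem 11** *There is an absolute constant $\kappa$ for which the following holds. Let $C$ be a rooted Steiner tree cost in an undirected network, or a metric uncapacitated facility location cost. Let the utilities be independent, with explicitly given finite supports. For any $0<\epsilon<1$, a randomized algorithm posts prices and serves all who accept, with expected profit at least*
$$\mathrm{REV}-\kappa\,\mathrm{COST}-\epsilon\big(\mathrm{OPT}(0)+3C(N)\big).$$
*It runs in time polynomial in the input length and $\log\frac1\epsilon$. The expectation includes its coins.*

### 4.3 Arbitrary Subadditive Costs

Without cost shares, we improve the cover by repetition.

**Lemma 12** *Let $Z$ be a deterministic $\frac18$-cover of a fixed acceptance rule, and let $0<\epsilon\le\frac12$. Then the rule has an $\epsilon$-cover $Z'$ with $E[C(Z'(X))]\le r\,E[C(Z(X))]$, where $r=O(\log^2\frac1\epsilon)$.*

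**Proof:** Put $m=\lceil\log_{4/3}(2/\epsilon)\rceil$ and $r=\lceil2m\ln(2/\epsilon)\rceil$. In each of $r$ independent rounds, choose a set $D$ that contains each user independently with probability $1/m$, and compute $Z(X^D)$. Let $Z'$ be the union of the results. Each $X^D$ has the law of $X$, which gives the cost bound.

Fix $i$ and $v\in\Theta_i$. Let $f=\mathbf 1(i\notin Z(v,X_{-i}))$, so that $E[f]\le1/8$. For $T\subseteq N\setminus\{i\}$, put $f_T=E[f\mid X_T]$. Let $g$ be the average of $f_{D\setminus\{i\}}$ over $D$. Given $X$ with $X_i=v$, each round covers $i$ independently with probability at least $(1-g)/m$.

We bound the tail of $g$ by Hoeffding's averaging argument [Hoe63]. Color $N\setminus\{i\}$ uniformly and independently with $m$ colors, and let $T_1,\dots,T_m$ be the color classes. Then $mg$ is the average of $\sum_kf_{T_k}$ over colorings. For a fixed coloring, the $f_{T_k}$ are independent, lie in $[0,1]$, and have means at most $1/8$. By Jensen's inequality, $E[e^{mg}]\le(1+\frac{e-1}8)^m$. Hence
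$$P[g>1/2]\le\Big(e^{-1/2}\big(1+\tfrac{e-1}8\big)\Big)^m\le(3/4)^m\le\epsilon/2.$$
When $g\le1/2$, all rounds miss $i$ with probability at most $(1-\frac1{2m})^r\le\epsilon/2$. $\square$

We also consider offers that can be cancelled, following the cancellable auctions of [FGHK02]. The provider serves the most profitable subset of those who accept, and the others pay nothing. Accepting exactly when $u_i\ge p_i$ is still a dominant strategy. The best expected profit is then
$$\mathrm{POST}^c=\sup_{\mathbf p}E\Big[\max_{T\subseteq A_{\mathbf p}}\big(\mathbf p(T)-C(T)\big)\Big].$$

**Theorem 13** *For every monotone subadditive cost on $n\ge2$ users, and independent utilities with finite means:*

*(a) $\mathrm{POST}\ge\mathrm{REV}-O(\log^2n)\,\mathrm{COST}$.*

*(b) $\mathrm{POST}^c\ge(1-\epsilon)\mathrm{REV}-O(\log^2\frac1\epsilon)\,\mathrm{COST}$ for all $0<\epsilon\le\frac12$.*

**Proof:** Run **FORECAST**$(S^*,\frac18)$. By Lemma 8, averaging over the seed,
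$$E[X(A)]\ge\mathrm{REV}-16\,\mathrm{COST},\qquad E[C(Z(X))]\le2\,\mathrm{COST}.\tag{5}$$
Now fix a seed, and let $K=E[C(Z(X))]$ for that seed.

(a) For each $i$,
$$C(\{i\})P[i\in A]\le\tfrac87\,C(\{i\})P[i\in Z(X)]\le\tfrac87K.$$
Apply Lemma 12 with $\epsilon=1/n$, and serve the users missed by $Z'$ individually. This gives
$$E[C(A)]\le rK+\frac1n\sum_iC(\{i\})P[i\in A]\le\big(r+\tfrac87\big)K.$$
Average over the seed, and use (5) and Lemma 2.

(b) Take $Z'$ from Lemma 12, and post the random prices of Lemma 1(b) for $\Theta$. If user $i$ accepts, draw $\hat X_i$ from the law of $X_i$ conditioned on $\Theta_i$. Otherwise draw it conditioned on the complement. Then $\hat X$ has the law of $X$. Serve the accepting users who lie in $Z'(\hat X)$.

The expected cost is at most $rK$. Given that $i$ accepts, $\hat X$ is independent of the price he accepted, and he is served with probability at least $1-\epsilon$. So the expected revenue is at least $(1-\epsilon)E[X(A)]$. Serving the most profitable subset does at least as well, as does fixing the best prices. Average over the seed and use (5). $\square$

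Without cancellation, some dependence on $n$ is unavoidable. The proof is in Appendix B.

**Theorem 14** *For infinitely many $n$, there is a monotone subadditive cost, with independent and identically distributed two-valued utilities, for which $\mathrm{COST}>0$ and*
$$\mathrm{OPT}-\mathrm{POST}\ge\Omega\Big(\frac{\log n}{\log\log n}\Big)\,\mathrm{COST}.$$

## 5 Discussion

An auction has an advantage over posted prices because it sees the demand before it decides what to build. For independent utilities and submodular costs, Theorem 6 determines the worst-case value of this advantage: it is what the optimal auction spends. An assumption that profit exceeds cost, of the kind made in [FGHK02], is therefore exactly what a worst-case multiplicative guarantee for posted prices requires.

Our results concern the best prices and the prices constructed above. We make no claim about the prices reached by the iterations of [MSV06]. We also do not claim that the constants in Corollary 7 and Section 4 are tight.

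**Question 1:** What is the best constant for Steiner trees, and the right order of growth for subadditive costs?

**Question 2:** Can sequential, adaptively chosen prices without cancellation remove the dependence on $n$ for all subadditive costs?

## A Proof of Theorem 11

Both problems have a deterministic polynomial time *Lagrangian multiplier preserving* algorithm. Given penalties $\rho\ge0$, it returns a set $S$ and a way to serve it at a cost $\hat c\ge C(S)$, such that
$$\hat c+\gamma\rho(N\setminus S)\le\gamma\big(C(U)+\rho(N\setminus U)\big)\qquad\text{for all }U\subseteq N.\tag{6}$$
Here $\gamma=2$ for Steiner trees [GW95, CRW04], and $\gamma=3$ for facility location [CKMN01]. With large penalties on a set $A$ and zero penalties elsewhere, the algorithm serves $A$ at cost at most $\gamma C(A)$.

**A stable rule.** Let $S(x)$ be the set returned for $\rho=x/(2\gamma)$. Abbreviate $S=S(x)$ and $S^*=S^*(x)$. Taking $U=S^*$ in (6) gives
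$$2C(S)-2\gamma C(S^*)\le x(S\setminus S^*)-x(S^*\setminus S).$$
By (4) and monotonicity, $x(S\setminus S^*)\le C(S)$. Hence
$$C(S)+x(S^*\setminus S)\le2\gamma C(S^*).\tag{7}$$
It follows that $E[C(S(X))]\le2\gamma\,\mathrm{COST}$ and $E[X(S(X))]\ge\mathrm{REV}-2\gamma\,\mathrm{COST}$.

Now let $U=(I\cap S(X^I))\setminus S(X)$. By (4) and (7),
$$\begin{aligned}X(U)&\le X(U\setminus S^*(X))+X(S^*(X)\setminus S(X))\\&\le C(S(X^I))+2\gamma C(S^*(X))-C(S(X)).\end{aligned}$$
The first and last terms have equal expectations. So $S$ is $\Lambda$-stable with $\Lambda=2\gamma\,\mathrm{COST}$.

**The algorithm.** Put $\delta=1/(4\beta)$ and draw a seed. Estimate the forecast of each of the $t$ types from $O(\delta^{-2}\log(2t/\epsilon))$ simulations of $S$. By Hoeffding's inequality, for every seed, all estimates are within $\delta/4$ with probability at least $1-\epsilon$. Accept the types with $v>0$ whose estimate is at least $1-3\delta/4$. Post the corresponding prices of Lemma 1(b), and serve the buyers within a factor $\gamma$ of the least cost.

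**Analysis.** Let $A_0$ be the accepted set of **FORECAST**$(S,\delta/2)$ for the same seed. Note that $Z$ does not depend on $\delta$. If all estimates are accurate, our accepted set contains $A_0$, and $Z$ is a $\delta$-cover of our rule. By Lemmas 1(b) and 9, the expected profit is then at least
$$Q=E[X(A_0)\mid\text{seed}]-4\beta\gamma\,E[C(Z(X))\mid\text{seed}].$$
If some estimate is inaccurate, the profit is still at least $-\gamma C(N)$, which is at least $Q-\mathrm{OPT}(0)-3C(N)$. Finally, Lemma 8 gives
$$E[Q]\ge\mathrm{REV}-(2\gamma+32\beta\gamma+16\beta\gamma^2)\,\mathrm{COST}.$$
Since $\beta,\gamma\le3$, the theorem follows. $\square$ (Theorem 11)

## B Proof of Theorem 14

We use many disjoint groups, one of which is likely to be unusually crowded, as in the lower bound of [BIK07].

Fix an integer $t\ge5$. Take $m=3t^{4t}$ groups of $4t$ users each. Thus $n=4tm$ and $t=\Theta(\log n/\log\log n)$. Let $C(S)$ be the largest number of members of $S$ in any one group. This cost is monotone and subadditive.

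Put $q=t^{-4}$ and $w=t/(nq)$. Each utility equals $w$ with probability $q$, and 0 otherwise. Then $X_i=u_i$ and $E[X(N)]=t$.

**Posted prices.** Let $N'$ be the set of users whose prices lie in $(0,w]$. Only these users yield revenue, so the expected revenue is at most $t|N'|/n$. If $|N'|\le n/2$, the expected profit is at most $t/2$.

Otherwise, more than $m/3$ groups contain at least $t$ members of $N'$. Each such group independently has at least $t$ buyers with probability at least $q^t=3/m$. So the cost is at least $t$ with probability at least $1-1/e>1/2$, and again the expected profit is at most $t/2$. Hence $\mathrm{POST}\le t/2$.

**The optimal mechanism.** Let $T$ contain one user of utility $w$ from each group that has such a user. Then $C(T)\le1$. The number of users of utility $w$ outside $T$ is at most the number of pairs of users of utility $w$ that share a group. Hence
$$E[X(N\setminus T)]\le wm\binom{4t}2q^2\le2t^2q\le1.$$
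This gives $\mathrm{OPT}\ge t-2$. In particular, the optimal mechanism sometimes serves a user, so $\mathrm{COST}>0$.

By optimality, $X(N)-C(S^*(X))\ge X(T)-1$. Thus $\mathrm{COST}\le1+E[X(N\setminus T)]\le2$, and
$$\mathrm{OPT}-\mathrm{POST}\ge\frac t2-2\ge\Big(\frac t4-1\Big)\mathrm{COST}.$$
$\square$ (Theorem 14)
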